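# Mixed-Integer Vertex Covers on Nearly Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a positive integer $k$. Let $G=(V,E)$ be a graph that becomes bipartite when $\tau$ nodes are deleted, let $I\subseteq V$, and let $kb$ be integral. We study the set

$$X(G,b,I)=\{x\ge 0:\ x_i+x_j\ge b_{ij}\ (ij\in E),\ x_i\in\mathbb Z\ (i\in I)\}.$$

Given the $\tau$ nodes, one can optimize over this set in time $(2k+1)^\tau$ times a polynomial, and the base $2k+1$ is optimal under the Strong Exponential Time Hypothesis. If $b\le 1$, the convex hull has an extended formulation of size $(2k+1)^\tau\cdot O(|V|+|E|)$, and we prove unconditionally that this base is optimal. For $k\ge2$ the condition $b\le1$ cannot be dropped. In particular, for large $\tau$ we construct half-integral instances, of size polynomial in $\tau$ and with $b\le\frac32$, for which every linear extended formulation has more than $5.15^\tau$ inequalities, although optimization takes time $5^\tau$ times a polynomial.

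## 1 Introduction

Given a graph $G=(V,E)$, a set $I\subseteq V$, and a vector $b\in\mathbb Q^E$ with $kb$ integral, we are interested in the convex hull $P(G,b,I)$ of

$$X(G,b,I)=\{x\in\mathbb R^V_+:\ x_i+x_j\ge b_{ij}\text{ for } ij\in E,\ \ x_i\in\mathbb Z\text{ for } i\in I\}.$$

By Meyer's theorem [18], this is a polyhedron with recession cone $\mathbb R^V_+$.

For $G$ bipartite and $k=2$, Conforti, Gerards and Zambelli [7] described $P(G,b,I)$ by path inequalities, derived an extended formulation of linear size, and showed that optimization is polynomial. We ask how far the last two results extend when $G$ is only close to bipartite. An *odd cycle transversal* is a set $T\subseteq V$ such that $G-T$ is bipartite.

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. We write $\|G\|=|V|+|E|$, and logarithms are in base 2. The integer $k$ is fixed throughout, and constants in the $O$-notation may depend on it.

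Section 2 gives the extended formulations. Section 3 constructs the examples, and Section 4 bounds their extension complexity from below. Section 5 treats the optimization problem.

### 1.1 The Main Results

For $k\ge 2$ let

$$\rho_k=(2k+1)\left(\frac{4k-2}{2k+1}\right)^{1/(2k+2)}.$$

Thus $\rho_k>2k+1$, and $\rho_2=5^{5/6}6^{1/6}>5.15$.

**Theorem 1.** *For every sufficiently large $\tau$ there are instances $(G,b,I)$ as follows. In each, $kb$ is integral, $G$ has $\tau^{O(1)}$ nodes, and $G$ becomes bipartite when at most $\tau$ edges are deleted.*

*(a) For $k\ge1$, there is one with $0\le b\le 1$ and $\mathrm{xc}(P(G,b,I))\ge(2k+1)^{\tau-O(\tau/\log\tau)}$.*

*(b) For $k\ge2$, there is one with $0\le b\le 2-\frac1k$ and $\mathrm{xc}(P(G,b,I))\ge\rho_k^{\,\tau-O(\tau/\log\tau)}$.*

These graphs have odd cycle transversals of size at most $\tau$. So the next theorem shows that the base in (a) is exact.

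**Theorem 2.** *If $kb$ is integral and $G$ has an odd cycle transversal of size $\tau$, then $\mathrm{xc}(P(G,b,I))\le(4k)^\tau\cdot O(\|G\|)$. If moreover $b\le1$, then $\mathrm{xc}(P(G,b,I))\le(2k+1)^\tau\cdot O(\|G\|)$.*

For optimization, the magnitude of $b$ does not affect the base. The Strong Exponential Time Hypothesis (SETH) [14] asserts that for every $\delta>0$ there is a $d$ such that $d$-SAT with $m$ variables cannot be solved in time $(2-\delta)^m$ times a polynomial.

**Theorem 3.** *(a) If $kb$ is integral and an odd cycle transversal of size $\tau$ is given, a linear function can be minimized over $X(G,b,I)$ in time $(2k+1)^\tau$ times a polynomial in the input size.*

*(b) Under SETH, $2k+1$ cannot be replaced by a smaller constant. This holds even if $0\le b\le1$, the costs are polynomially bounded integers, and we are given $\tau$ edges whose deletion makes $G$ bipartite.*

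In the half-integral case, therefore, each node of the transversal costs a factor 5 in running time (under SETH), and a factor 5 in formulation size as long as $b\le1$. Once the value $\frac32$ is allowed in $b$, formulations become exponentially more expensive than optimization. We do not determine the base for formulations with unrestricted $b$. For $k=2$ it lies between $\rho_2$ and 8.

### 1.2 The Pure Integer Case

Call $x$ a *grid vector* if $2kx$ is integral. The number $2k+1$ counts the grid values in $[0,1]$, and it enters through the following variant of [7, Observation 2].

**Observation 4.** *Every vertex $\bar x$ of $P(G,b,I)$ is a grid vector. If $b\le \bar b$ for an integer $\bar b\ge0$, then $\bar x\le\bar b$.*

*Proof:* Let $d_i=1$ if the fractional part of $k\bar x_i$ is in $(0,\frac12)$, let $d_i=-1$ if it is in $(\frac12,1)$, and let $d_i=0$ otherwise. Then $d_i+d_j=0$ on tight edges, and $d_i=0$ if $i\in I$ or $\bar x_i=0$. Hence $\bar x\pm\epsilon d\in X(G,b,I)$ for small $\epsilon$, so $d=0$. A coordinate larger than $\bar b$ could be both raised and lowered without leaving $X(G,b,I)$. □

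Our examples show that all $2k+1$ values must be paid for, including the odd multiples of $\frac1{2k}$, which never occur at a vertex when $G$ is bipartite. For ordinary vertex covers only two values occur, and enumerating them on the transversal costs a factor $2^\tau$. The same proofs show that this is optimal too.

**Corollary 5.** *For large $\tau$ there are graphs with $\tau^{O(1)}$ nodes, bipartite after deleting at most $\tau$ edges, whose vertex cover polytopes have extension complexity at least $2^{\tau-O(\tau/\log\tau)}$. Under SETH, vertex cover with polynomially bounded weights cannot be solved in time $(2-\epsilon)^\tau$ times a polynomial for any $\epsilon>0$, even if $\tau$ such edges are given.*

### 1.3 The Motivation

The results of [7] have been extended within the class of bipartite graphs. Conforti, Di Summa, Eisenbrand and Wolsey [6] gave an extended formulation whose size is linear in $k\|G\|$, and Conforti, Wolsey and Zambelli [8] studied its projection. Zambelli [22] recently gave a strongly polynomial algorithm for arbitrary rational $b$.

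For nonbipartite graphs, the work known to us concerns the pure integer case. Fiorini, Joret, Weltge and Yuditsky [9] solve it in polynomial time when the number of disjoint odd cycles is bounded. Unweighted vertex cover can be solved in time $1.5214^\tau$ times a polynomial [17], so the weights in Corollary 5 are needed. Hegerfeld and Kratsch [12] proved SETH-tight bounds for vertex cover in terms of the deletion distance to bounded treewidth.

Exponential lower bounds on extension complexity begin with Fiorini et al. [10]. Kaibel and Weltge [15] proved the bound $1.5^n$ for the correlation polytope, which has $2^n$ vertices, and Göös, Jain and Watson [11] proved $2^{\Omega(n/\log n)}$ for stable set polytopes. No bound for ordinary vertex covers can exceed $2^\tau\cdot O(\|G\|)$, so Theorem 1 has to exploit the continuous variables. It also needs an argument that loses nothing in the base. We know of no earlier tight bound in terms of $\tau$ for the mixed-integer problem.

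Several of our tools are borrowed. Lemma 6 is the technique of [6]. The bipartite double cover and the persistency argument come from [20, 13], and lattice operations like those in Lemma 7 also underlie [22]. The quadratic (7) is that of [10]. Information theory was applied to extended formulations in [4, 3], Lemma 10 is the direct sum argument of [2, 5], and playing an element against a large random set is an idea from asymmetric communication complexity [19].

## 2 The Extended Formulations

**Lemma 6.** *Let $\Gamma$ be a bipartite graph, $K$ a positive integer, $d$ and $\ell$ integral vectors, and $R_i$ a nonempty set of residues modulo $K$ for each node $i$. Consider the integral vectors $y$ with*

$$y\ge\ell,\qquad y_i+y_j\ge d_{ij}\ \ (ij\in E(\Gamma)),\qquad y_i \bmod K\in R_i\ \ (i\in V(\Gamma)).$$

*Their convex hull has extension complexity $O(K\|\Gamma\|)$, and one can optimize over them in time polynomial in $K$ and the input size.*

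*Proof:* Take variables $\mu_i(0),\dots,\mu_i(K-1)$, extend the notation by $\mu_i(a+K)=\mu_i(a)+1$, and put $y_i=\sum_{a=0}^{K-1}\mu_i(a)$. For $a=0,\dots,K-1$ impose

$$\mu_i(a)\ge\mu_i(a-1),\quad\text{with equality if } -a \bmod K\notin R_i, \tag{1}$$

$$\mu_i(-\ell_i)\ge0,\qquad \mu_i(a)+\mu_j(K-1-d_{ij}-a)\ge0. \tag{2}$$

The integral solutions of (1) are exactly the sequences $\mu_i(a)=\lfloor(y_i+a)/K\rfloor$ with $y_i \bmod K\in R_i$. For these, the first inequality of (2) says that $y_i\ge\ell_i$. Summing the second over $a$ gives $y_i+y_j\ge d_{ij}$. The converse holds because $\lfloor p/K\rfloor+\lfloor q/K\rfloor\ge0$ for integers with $p+q\ge K-1$.

After negating the variables of one side of $\Gamma$, every row has at most one $1$ and at most one $-1$. So the system is totally unimodular, and it defines an integral polyhedron. □

Write $X=X(G,b,I)$ and $P=P(G,b,I)$. Let $\tilde X$ be the set of pairs $(x,y)$ of nonnegative vectors such that

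$$x_i+y_j\ge b_{ij},\quad y_i+x_j\ge b_{ij}\quad(ij\in E),\qquad x_i,y_i\in\mathbb Z\quad(i\in I). \tag{3}$$

This is a mixed-integer vertex cover set on a bipartite graph, and $x\in X$ if and only if $(x,x)\in\tilde X$. Let $\wedge$ and $\vee$ denote componentwise minimum and maximum. If $(x,y)$ and $(x',y')$ satisfy (3), then so do

$$(y,x),\qquad(x+\mathbf 1,y-\mathbf 1),\qquad(x\wedge x',y\vee y'),\qquad(x\vee x',y\wedge y'). \tag{4}$$

**Lemma 7.** *Let $(x,y)\in\tilde X$. Define $(x^*,y^*)$ by $x^*+y^*=x+y$ and $y^*_i-x^*_i=\mathrm{dist}(y_i-x_i,2\mathbb Z)$. Then $(x^*,y^*)\in\tilde X$, and it is a grid vector if $(x,y)$ is.*

*Proof:* Passing to $(x\wedge y,x\vee y)$, we may assume $x\le y$. By (4), the pair

$$x'=x\vee\big((x+\mathbf 1)\wedge(y-\mathbf 1)\big),\qquad y'=y\wedge\big((y-\mathbf 1)\vee(x+\mathbf 1)\big)$$

satisfies (3). Let $\delta=y_i-x_i$. Then $(x'_i,y'_i)$ equals $(x_i,y_i)$ if $\delta\le1$, equals $(y_i-1,x_i+1)$ if $1\le\delta\le2$, and equals $(x_i+1,y_i-1)$ if $\delta\ge2$. So $x\le x'\le y'$, and the step preserves the sum, the grid, and $\mathrm{dist}(\delta,2\mathbb Z)$. After finitely many steps every difference is in $[0,1]$. □

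*Proof of Theorem 2.* By a theorem of Balas [1], the closed convex hull of nonempty polyhedra $P_t$ has extension complexity at most $\sum_t(\mathrm{xc}(P_t)+1)$. Adding the cone $\mathbb R^V_+$ costs $|V|$ inequalities. It therefore suffices to cover the vertices of $P$ by the stated number of polyhedra $P_t\subseteq P$ with $\mathrm{xc}(P_t)=O(\|G\|)$. Let $T$ be the transversal and $(V_1,V_2)$ a bipartition of $G-T$.

Suppose $b\le1$. For each grid vector $t\in[0,1]^T$, let $P_t$ be the convex hull of the grid vectors $x\in X$ with $x_T=t$. These sets cover the vertices by Observation 4. Each nonempty one is described, after scaling by $2k$, by Lemma 6 on $G-T$ with $K=2k$.

For general $b$, let $t\in[0,2)^T$ be a grid vector. Consider the grid pairs $(x,y)\in\tilde X$ with $x_T\equiv y_T\equiv t\pmod 2$, and let $P_t$ be the convex hull of their midpoints $\frac12(x+y)$. Lemma 6 applies with $K=4k$, and each vertex $w$ of $P$ arises from the pair $(w,w)$.

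It remains to see that $P_t\subseteq P$. For a pair as above, Lemma 7 gives $x^*_T=y^*_T$. Hence $(x^*_{V_1},y^*_{V_2},x^*_T)$ and $(y^*_{V_1},x^*_{V_2},x^*_T)$ belong to $X$, and their average is $\frac12(x+y)$. □

## 3 The Examples

Let $h\in\{1,2-\frac1k\}$. A *system* has binary variables, and continuous variables ranging over $[0,h]$. We write $h_i$ for the upper bound of the variable $y_i$. The constraints are:

- inequalities $y_i\ge y_j-\gamma$, with $k\gamma$ integral and $0\le\gamma\le h_j$;
- $n$ equations $u_t+v_t=h$, $t=1,\dots,n$, on disjoint pairs of continuous variables.

A system defines an instance $(G,b,I)$. Each variable $y_i$ gives two nodes $i,i'$ and an edge with $b_{ii'}=h_i$, and $i\in I$ if $y_i$ is binary. Each inequality gives an edge with $b_{ij'}=h_j-\gamma$. Each equation gives an edge with $b_{u_tv_t}=h$. Thus $0\le b\le h$, and deleting the $n$ edges $u_tv_t$ leaves a bipartite graph.

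Let $\Lambda_0(x)$ be the sum of the slacks of the edges $ii'$ and $u_tv_t$. The points of $X$ with $\Lambda_0=0$ correspond to the solutions of the system, through $x_i=y_i$ and $x_{i'}=h_i-y_i$. We identify the two.

**Views.** Our system lets an objective function read the value of $u_t$ in up to three ways. A *view* is a family of disjoint sets of grid values, called its *classes*.

1. The classes of view 1 are the single grid values in $[0,1]$.
2. The classes of view 2 are the single grid values in $[h-1,h]$.
3. View 3 has two classes: the set $L$ of grid values in $[0,h-1]$, and the set $R$ of grid values in $[1,h]$.

We work in one of three settings:

- **(a)** $h=1$, and only view 1 is used.
- **(b)** $k\ge2$, $h=2-\frac1k$, and all three views are used.
- **(c)** $k=h=1$, and only view 3 is used.

Let $\Sigma$ be the union of the classes of the views in use. For a vector $\beta$ of views, let $\mathcal C(\beta)$ be the set of vectors $\sigma$ such that each $\sigma_t$ is a class of $\beta_t$. We write $a\in\sigma$ if $a_t\in\sigma_t$ for all $t$.

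**Distances.** Given variables $y_i,y_j$ and $\gamma\ge0$, we may add a continuous variable $p$ with $p\ge y_j$ and $p\ge y_i-\gamma$. Then

$$D(y_i,y_j,\gamma):=2p-y_i-y_j+\gamma\ \ge\ |y_i-y_j-\gamma|,$$

with equality when $p$ takes its least feasible value. For $\gamma<0$ we put $D(y_i,y_j,\gamma)=D(y_j,y_i,-\gamma)$.

**Tests.** Let $(u,v)$ be $(u_t,v_t)$ or $(v_t,u_t)$, let $\theta\in\{0,h-1\}$, and let $\alpha\in[\theta,\theta+1]$ be a grid value. The *test* $(u,v,\theta,\alpha)$ consists of a new binary variable $z$, two distances, and the affine function

$$\lambda=\tfrac12D(u,v,2\alpha-h)+D(u,z,\theta)-(\alpha-\theta)(1-z)-(\theta+1-\alpha)z .$$

Note that $2\alpha-h$ is a multiple of $\frac1k$ even when $\alpha$ is not. Since $u+v=h$, every solution satisfies

$$\lambda\ \ge\ |u-\alpha|+|u-(\theta+z)|-|(\theta+z)-\alpha|\ \ge\ 0. \tag{5}$$

The second inequality is tight exactly when $u$ lies between $\alpha$ and $\theta+z$. In particular, $\lambda=0$ and $z=1$ imply $u\ge\alpha$.

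**Literals.** For each $t$, each view in use, and each of its classes, we add one or two binary variables, the *literals* of the class.

For a class $\{\alpha\}$ of view 1 or 2, where the interval of the view is $[\theta,\theta+1]$, the literals are the binary variables of the tests $(u_t,v_t,\theta,\alpha)$ and $(v_t,u_t,h-1-\theta,h-\alpha)$. The class $R$ has one literal $z$, with the constraint $z\le u_t$. The class $L$ has one literal $z'$, with the constraint $z'\le v_t$.

Let $\lambda_{t,j}$ be the sum of the functions $\lambda$ over the tests of view $j$ at coordinate $t$. Thus $\lambda_{t,3}=0$.

**Indicators.** Let $\mathcal J$ be a family of subsets of $\{1,\dots,n\}$. For each $J\in\mathcal J$, each vector $\beta_J$ of views on $J$, and each $\sigma_J\in\mathcal C(\beta_J)$, we add a binary variable $m(J,\beta_J,\sigma_J)$. It is constrained to be at most every literal of every class $\sigma_t$, $t\in J$.

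This completes the system. Its graph has $N=O(n)+\sum_{J\in\mathcal J}2^{O(|J|)}$ nodes.

Each $a\in\Sigma^n$ gives a solution $x(a)$, as follows. Set $u_t=a_t$ and $v_t=h-a_t$. In each test set $z=1$ exactly when $u\ge\alpha$, and give the variables $p$ their least feasible values. Give the literals of view 3, and then the indicators, their largest feasible values. From (5) we obtain the following.

**Observation 8.** *(i) Every solution has $\lambda_{t,j}\ge0$. If $\lambda_{t,j}=0$ and all literals of a class of view $j$ at $t$ equal 1, then $u_t$ lies in the convex hull of that class. So when $\lambda_{t,j}=0$, at most one class of view $j$ at $t$ has all its literals equal to 1.*

*(ii) If $a_t$ belongs to a class of view $j$, then at $x(a)$ we have $\lambda_{t,j}=0$, and all literals of that class equal 1.*

The next lemma is the only property of the examples that we shall need.

**Lemma 9.** *Let $\beta$ be a vector of $n$ views. For $\sigma\in\mathcal C(\beta)$ let $\Phi(\sigma)=\sum_{J\in\mathcal J}\varphi_J(\sigma_J)$, where $|\varphi_J|\le3$. There is an affine function $S$, with coefficients of absolute value $N^{O(1)}$, such that*

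$$\min_{x\in P}S(x)=\min_\sigma\Phi(\sigma),\qquad\text{and}\qquad S(x(a))=\Phi(\sigma)\ \text{ whenever } a\in\sigma\in\mathcal C(\beta).$$

*If the $\varphi_J$ are integral, then $2kS$ has integral coefficients and can be computed in polynomial time.*

*Proof:* Define

$$\Lambda_1=\sum_t\lambda_{t,\beta_t},\qquad \Lambda_2=\sum_J\Big(1-\sum_{\sigma_J}m(J,\beta_J,\sigma_J)\Big),\qquad S_0=\sum_J\sum_{\sigma_J}\varphi_J(\sigma_J)\,m(J,\beta_J,\sigma_J).$$

Choose an integer $\kappa=N^{O(1)}$, at least $3|\mathcal J|$, that bounds in absolute value the coefficients of $S_0,\Lambda_1,\Lambda_2$ and their values on $[0,2]^V$. Put $W=16k^2\kappa$ and

$$S=S_0+W\Lambda_2+W^2\Lambda_1+W^3\Lambda_0 .$$

If $a\in\sigma$, Observation 8 shows that $\Lambda_0,\Lambda_1,\Lambda_2$ vanish at $x(a)$ and that $S(x(a))=\Phi(\sigma)$.

Every node has coefficient at least 1 in $\Lambda_0$, so the linear part of $S$ is positive. The minimum of $S$ over $P$ is therefore attained at a vertex $\bar x$. By Observation 4, $\bar x$ is a grid vector in $[0,2]^V$.

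At $\bar x$ we have $\Lambda_0\ge0$. If $\Lambda_0=0$, then $\Lambda_1\ge0$. If both vanish, then each term of $\Lambda_2$ is nonnegative, by Observation 8(i). Each $2k\Lambda_i$ has integral coefficients, so the first nonzero value among $\Lambda_0,\Lambda_1,\Lambda_2$, if there is one, is at least $1/(4k^2)$. If its weight is $W^j$, then

$$S(\bar x)\ge \frac{W^j}{4k^2}-3\kappa W^{j-1}\ge\kappa\ge\max\Phi .$$

Suppose instead that all three vanish. Then for each $J$ exactly one indicator $m(J,\beta_J,\sigma_J)$ equals 1. By Observation 8(i), these $\sigma_J$ agree on common coordinates. Hence $S(\bar x)=\Phi(\sigma)$ for some $\sigma$. □

## 4 The Lower Bound

In this section we prove Theorem 1. We use $H$ for entropy and $\mathrm I$ for mutual information.

A random variable $\Pi$ is *rectangular* for a pair $(A,Q)$ if there are nonnegative functions $f_\pi,g_\pi$, called its *factors*, such that

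$$\Pr[\Pi=\pi\mid A=a,Q=q]=f_\pi(a)g_\pi(q)$$

whenever $(a,q)$ has positive probability.

**Lemma 10.** *Let $(A_1,Q_1),\dots,(A_r,Q_r)$ be independent pairs, let $\Pi$ be rectangular for $(A,Q)$, and let $\Pi_i=(\Pi,A_{<i},Q_{>i})$. Then $\Pi_i$ is rectangular for $(A_i,Q_i)$. Its factors at the value $(\pi,a_{<i},q_{>i})$ are*

$$a_i\mapsto\Pr[a_{<i}]\sum_{a_{>i}}\Pr[a_{>i}\mid q_{>i}]\,f_\pi(a),\qquad q_i\mapsto\Pr[q_{>i}]\sum_{q_{<i}}\Pr[q_{<i}\mid a_{<i}]\,g_\pi(q). \tag{6}$$

*Moreover $H(A\mid Q,\Pi)=\sum_iH(A_i\mid Q_i,\Pi_i)$, and*

$$\mathrm I(A;\Pi\mid Q)=\sum_i\mathrm I(A_i;\Pi_i\mid Q_i),\qquad \mathrm I(Q;\Pi\mid A)=\sum_i\mathrm I(Q_i;\Pi_i\mid A_i).$$

*If each $C_i$ is a function of $(A_i,Q_i)$, then $H(C\mid Q,\Pi)\ge\sum_iH(C_i\mid Q_i,\Pi_i)$.*

*Proof:* Summing the joint law over $a_{>i}$ and $q_{<i}$ gives (6). Given $(\Pi_i,Q_i)$, the law of $(A_{\ge i},Q_{<i})$ is proportional to

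$$\Pr[a_{\ge i}\mid q_{\ge i}]f_\pi(a)\cdot\Pr[q_{<i}\mid a_{<i}]g_\pi(q).$$

So $A_i$ and $Q_{<i}$ are conditionally independent. Hence $H(A_i\mid A_{<i},Q,\Pi)=H(A_i\mid Q_i,\Pi_i)$, and

$$H(C_i\mid C_{<i},Q,\Pi)\ge H(C_i\mid A_{<i},Q,\Pi)=H(C_i\mid Q_i,\Pi_i).$$

The chain rule gives both statements on entropies. Subtracting the first from $H(A\mid Q)=\sum_iH(A_i\mid Q_i)$ gives the formula for $\mathrm I(A;\Pi\mid Q)$. The other formula follows by exchanging $A$ and $Q$ and reversing the order of the indices. □

**One coordinate.** Choose a value $A\in\Sigma$ together with a view $B$ in use that has a class $C$ containing $A$. Each such pair gets probability proportional to $2k-1$ if $B\in\{1,2\}$, and to 1 if $B=3$. Put $\eta=H(A\mid B)$.

In setting (a) we have $\eta=\log(2k+1)$, and in setting (c) we have $\eta=1$. In setting (b), views 1 and 2 cover $2k+1$ values each, and $|L|=|R|=2k-1$. Thus $\Pr[B=3]=1/(2k+2)$ and $\eta=\log\rho_k$.

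View 3 covers more than $2k+1$ values, but it does not distinguish among the values within a class. The next lemma says that $\Pi$ can exploit this only by revealing information about the view.

**Lemma 11.** *Let $(A,B,C)$ consist of $s$ independent copies of this distribution. If $\Pi$ is rectangular for $(A,B)$, then*

$$H(A\mid B,\Pi)\le2H(C\mid B,\Pi)+\mathrm I(B;\Pi\mid A).$$

*Proof:* By Lemma 10 we may assume $s=1$. Since $C$ is a function of $(A,B)$, we must show that

$$H(A\mid B,C,\Pi)-H(C\mid B,\Pi)\le \mathrm I(B;\Pi\mid A).$$

In settings (a) and (c) the first term is zero, so consider (b).

Fix $\pi$, and let $\nu$ be the law of $(A,B)$ given $\Pi=\pi$. Under $\nu$, conditioning on $\{A\in L,B=1\}$ or on $\{A\in L,B=3\}$ gives the same law of $A$, namely the one proportional to $f_\pi$ on $L$. Let $e_L$ be its entropy, with $e_L=0$ if $f_\pi$ vanishes on $L$. Define $e_R$ likewise, using views 2 and 3. Then

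$$\begin{aligned}H_\nu(A\mid B,C)&=\nu(A\in L,B=3)\,e_L+\nu(A\in R,B=3)\,e_R,\\ H_\nu(C\mid B)&\ge\nu(A\in L,B=1)\,e_L+\nu(A\in R,B=2)\,e_R.\end{aligned}$$

For $a\in L$ put $\psi(a,3)=e_L$ and $\psi(a,1)=-e_L$. For $a\in R$ put $\psi(a,3)=e_R$ and $\psi(a,2)=-e_R$. Let $\psi=0$ elsewhere. Thus $H_\nu(A\mid B,C)-H_\nu(C\mid B)\le\mathbb E_\nu\psi$.

Let $w=2k-1$. Both $2^{e_L}$ and $2^{e_R}$ lie in $[1,w]$, and $\xi+w/\xi\le1+w$ for $\xi$ in this interval. By the choice of the probabilities, $\sum_j\Pr[B=j\mid A=a]\,2^{\psi(a,j)}\le1$ for every $a$. Jensen's inequality now gives

$$\mathbb E_\nu\Big[\psi(A,B)-\log\frac{\nu(B\mid A)}{\Pr[B\mid A]}\Big]\le\log\sum_a\nu(a)\sum_j\Pr[B=j\mid A=a]\,2^{\psi(a,j)}\le0 .$$

Averaged over $\pi$, the expectation of the logarithm on the left is $\mathrm I(B;\Pi\mid A)$. □

**One block.** A *question* is a pair $q=(\beta,Y)$, where $\beta$ is a vector of $s$ views and $Y\subseteq\mathcal C(\beta)$. Let $a\in\Sigma^s$. The pair $(a,q)$ is a *hit* if $a\in\sigma$ for some $\sigma\in Y$, and a *miss* if $a\in\sigma$ for some $\sigma\in\mathcal C(\beta)\setminus Y$. It may be neither.

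Draw $(A,B,C)$ as in Lemma 11. Let $Y$ be uniform among the subsets of $\mathcal C(B)$ that contain $C$, and put $Q=(B,Y)$. Then $(A,Q)$ is always a hit.

**Lemma 12.** *Let $\Pi$ be rectangular for $(A,Q)$, with $f_\pi(a)g_\pi(q)=0$ for every $\pi$ and every miss $(a,q)$. Then*

$$\mathrm I(A;\Pi\mid Q)+\mathrm I(Q;\Pi\mid A)\ge s\eta-3 .$$

*Proof:* Let $a\in\sigma\in\mathcal C(\beta)$. Since misses contribute nothing,

$$\Pr[\Pi=\pi\mid A=a,B=\beta]=f_\pi(a)\cdot2^{1-|\mathcal C(\beta)|}\sum_{Y\subseteq\mathcal C(\beta)}g_\pi(\beta,Y).$$

So $\Pi$ is rectangular for $(A,B)$, and Lemma 11 applies.

Let $U\ge1$ be the number of $\sigma\in\mathcal C(B)$ that contain a point $a$ with $f_\Pi(a)>0$. This collection is determined by $(B,\Pi)$, it contains $C$, and by hypothesis it is contained in $Y$. Therefore

$$H(C\mid B,\Pi)\le\mathbb E\log U,\qquad H(Y\mid A,B,\Pi)\le\mathbb E|\mathcal C(B)|-\mathbb E\,U.$$

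We also have $H(Y\mid A,B)=\mathbb E|\mathcal C(B)|-1$. It follows that

$$\mathrm I(Q;\Pi\mid A)=\mathrm I(B;\Pi\mid A)+\mathrm I(Y;\Pi\mid A,B)\ge \mathrm I(B;\Pi\mid A)+\mathbb E\,U-1 .$$

Since $H(Y\mid B)\le\mathbb E|\mathcal C(B)|$, we have $\mathrm I(A;Y\mid B)\le1$, and so $H(A\mid Q)\ge s\eta-1$. By Lemma 11,

$$\mathrm I(A;\Pi\mid Q)\ge s\eta-1-H(A\mid B,\Pi)\ge s\eta-1-2\,\mathbb E\log U-\mathrm I(B;\Pi\mid A).$$

Add the two bounds, and use that $U-2\log U\ge-1$ for every positive integer $U$. □

*Proof of Theorem 1.* Let $s=\lceil\log\tau\rceil$, $r=\lfloor\tau/s\rfloor$ and $n=rs$. Divide the $n$ coordinates into $r$ blocks of size $s$, and let $\mathcal J$ consist of the unions of two distinct blocks. Take the instance of Section 3, in setting (a) or (b) respectively. It has $N=\tau^{O(1)}$ nodes.

Let $q=(q_1,\dots,q_r)$ consist of one question for each block, with sets $Y_1,\dots,Y_r$. For a vector $\sigma$ of classes of the views in $q$, let $e_i=1$ if the $i$th block of $\sigma$ is not in $Y_i$, and $e_i=0$ otherwise. The function

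$$\Phi(\sigma)=\Big(1-\sum_ie_i\Big)^2=\sum_{i<j}\left(\binom r2^{-1}-\frac{e_i+e_j}{r-1}+2e_ie_j\right) \tag{7}$$

has the form required in Lemma 9. We obtain an inequality $S_q\ge0$ that is valid for $P$.

Put $M(a,q)=S_q(x(a))$ for $a\in\Sigma^n$. The entries of $M$ lie between 0 and $\tau^{O(1)}$. An entry equals 1 if all $r$ blocks are hits. It equals 0 if one block is a miss and all the others are hits.

By Yannakakis' factorization theorem [21], a matrix of slacks of valid inequalities at points of $P$ is a sum of at most $\mathrm{xc}(P)+1$ nonnegative matrices of rank one. Write accordingly

$$M(a,q)=\sum_\pi f_\pi(a)g_\pi(q).$$

Draw the $r$ blocks $(A_i,Q_i)$ independently, each as in Lemma 12. Then $M(A,Q)=1$, so we can define $\Pi$ by $\Pr[\Pi=\pi\mid A=a,Q=q]=f_\pi(a)g_\pi(q)$.

*Claim 1.* $\mathrm I(A;\Pi\mid Q)+\mathrm I(Q;\Pi\mid A)\ge r(s\eta-3)$.

Suppose that both factors (6) are positive at $(a_i,q_i)$. Then this pair extends to some $(a,q)$ with $f_\pi(a)g_\pi(q)>0$ in which every block other than the $i$th is a hit. Since $M(a,q)>0$, the $i$th block is not a miss. So Lemma 12 applies to each $\Pi_i$, and Lemma 10 gives the claim.

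*Claim 2.* $\mathrm I(A;Q\mid\Pi)\le \mathrm I(A;Q)+O(\log\tau)$.

Let $\bar f_\pi=\mathbb Ef_\pi(A)$ and $\bar g_\pi=\mathbb Eg_\pi(Q)$. The mutual information of a pair is at most the relative entropy of its law with respect to any product law. Given $\Pi=\pi$, we use the product of the laws $\Pr[a]f_\pi(a)/\bar f_\pi$ and $\Pr[q]g_\pi(q)/\bar g_\pi$. With Jensen's inequality this yields

$$\mathrm I(A;Q\mid\Pi)\le \mathrm I(A;Q)+\sum_\pi\Pr[\pi]\log\frac{\bar f_\pi\bar g_\pi}{\Pr[\pi]}\le \mathrm I(A;Q)+\log\sum_\pi\bar f_\pi\bar g_\pi .$$

The last sum equals $\sum_{a,q}\Pr[a]\Pr[q]M(a,q)$, which is at most $\tau^{O(1)}$. This proves the claim.

By the chain rule and the two claims,

$$\begin{aligned}\log(\mathrm{xc}(P)+1)&\ge \mathrm I(A,Q;\Pi)\\&=\mathrm I(A;\Pi\mid Q)+\mathrm I(Q;\Pi\mid A)+\mathrm I(A;Q)-\mathrm I(A;Q\mid\Pi)\\&\ge r(s\eta-3)-O(\log\tau)\\&\ge\tau\eta-O(\tau/\log\tau).\end{aligned}$$

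Finally, $2^\eta=2k+1$ in setting (a), and $2^\eta=\rho_k$ in setting (b). □

## 5 Optimization

An extended formulation must serve all objective functions at once. An algorithm sees the objective first, and can use it to confine each variable to an interval of length 1.

*Proof of Theorem 3.* (a) Let $c$ be the cost vector. We may assume $c\ge0$, since otherwise the problem is unbounded. By Lemma 6 we can find a grid pair $(x,y)\in\tilde X$ that minimizes $c(x+y)$ among all grid pairs. By Lemma 7 we may assume $x\le y\le x+\mathbf 1$.

Let $w$ be an optimal vertex of $P$, and put $w'=(w\vee x)\wedge y$. By (4), both $(x\wedge w,y\vee w)$ and $(x\vee w,y\wedge w)$ are grid pairs in $\tilde X$. Combining the second with $(y,x)$ as in (4) gives $(w',w')$, so $w'\in X$. Moreover

$$(x\wedge w)+w'+(y\vee w)=x+w+y .$$

The choice of $(x,y)$ now implies $cw'\le cw$. Hence some optimal grid vector lies between $x$ and $y$.

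There are at most $(2k+1)^\tau$ candidates for its restriction to the transversal $T$. For each one that satisfies the constraints within $T$, we solve the remaining problem on $G-T$ by Lemma 6.

(b) We group variables in the usual way (see [16]). Suppose that the base $2k+1-\epsilon$ can be achieved, where $0<\epsilon<1$. Choose $s$ so large that $\ell=\lfloor s\log(2k+1)\rfloor$ satisfies $(2k+1-\epsilon)^{s/\ell}<2$. We work in setting (a), where $|\Sigma|=2k+1$, and fix a surjection $\Sigma^s\to\{0,1\}^\ell$.

Given a $d$-CNF formula with $m$ variables, split the variables into groups of at most $\ell$, and encode each group by $s$ coordinates. This uses $n=s\lceil m/\ell\rceil$ coordinates, and each clause depends on a set $J$ of at most $ds$ of them. Let $\mathcal J$ be the family of these sets. Let $\varphi_J(\sigma_J)=1$ if $\sigma_J$ violates a clause whose set is $J$, and $\varphi_J(\sigma_J)=0$ otherwise.

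For fixed $d$, the instance of Section 3 has polynomial size, and it becomes bipartite when the $n$ edges $u_tv_t$ are deleted. Lemma 9 gives an objective with polynomially bounded integral coefficients whose minimum is 0 exactly when the formula is satisfiable. So $d$-SAT can be solved in time $(2k+1-\epsilon)^{sm/\ell}$ times a polynomial. Since $s$ and $\ell$ do not depend on $d$, this contradicts SETH. □

*Proof of Corollary 5.* Use setting (c). There are no tests, every edge has $b_e=1$, and each $x(a)$ is a $0/1$ vector, that is, a vertex cover. All vertex covers belong to $X$. Hence Lemma 9 remains true when $P$ is replaced by the vertex cover polytope of $G$. The proofs of Theorem 1 and Theorem 3(b) then apply with $|\Sigma|=2$ and $\eta=1$. □

## References

1. E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* **89** (1998).
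2. B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, *SIAM Journal on Computing* **42** (2013).
3. G. Braun and S. Pokutta, Common information and unique disjointness, *Algorithmica* **76** (2016).
4. M. Braverman and A. Moitra, An information complexity approach to extended formulations, *STOC 2013*.
5. M. Braverman and A. Rao, Information equals amortized communication, *IEEE Transactions on Information Theory* **60** (2014).
6. M. Conforti, M. Di Summa, F. Eisenbrand and L.A. Wolsey, Network formulations of mixed-integer programs, *Mathematics of Operations Research* **34** (2009), 194–209.
7. M. Conforti, B. Gerards and G. Zambelli, Mixed-integer vertex covers on bipartite graphs, *IPCO 2007*, LNCS 4513, 324–336.
8. M. Conforti, L.A. Wolsey and G. Zambelli, Projecting an extended formulation for mixed-integer covers on bipartite graphs, *Mathematics of Operations Research* **35** (2010), 603–623.
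9. S. Fiorini, G. Joret, S. Weltge and Y. Yuditsky, Integer programs with bounded subdeterminants and two nonzeros per row, *FOCS 2021*.
10. S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* **62** (2015).
11. M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, *SIAM Journal on Computing* **47** (2018).
12. F. Hegerfeld and S. Kratsch, Towards exact structural thresholds for parameterized complexity, arXiv:2107.06111.
13. D.S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Mathematical Programming* **62** (1993).
14. R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* **62** (2001).
15. V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete & Computational Geometry* **53** (2015).
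16. M. Lampis, Finer tight bounds for coloring on clique-width, *SIAM Journal on Discrete Mathematics* **34** (2020).
17. D. Lokshtanov, N.S. Narayanaswamy, V. Raman, M.S. Ramanujan and S. Saurabh, Faster parameterized algorithms using linear programming, *ACM Transactions on Algorithms* **11** (2014).
18. R.R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Mathematical Programming* **7** (1974).
19. P.B. Miltersen, N. Nisan, S. Safra and A. Wigderson, On data structures and asymmetric communication complexity, *Journal of Computer and System Sciences* **57** (1998).
20. G.L. Nemhauser and L.E. Trotter, Vertex packings: structural properties and algorithms, *Mathematical Programming* **8** (1975).
21. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* **43** (1991).
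22. G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.
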